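# Outlier Detection as Monotonicity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angiulli, Greco and Palopoli classified the complexity of five basic outlier detection problems for propositional, disjunction-free logic programs with facts as observations. In particular, they showed that deciding the existence of an outlier is NP-complete for stratified programs, and $\Sigma_2^P$-complete for general programs under both brave and cautious semantics. In this paper, a short proof of that classification is given. When the wires of a Boolean circuit are read as rules, outliers turn out to correspond to the failures of monotonicity of a Boolean function. All the lower bounds for the decision problems then follow from two one-line formulas, each of which serves the stratified, brave and cautious cases together. A refinement of the first formula settles the problem of computing an outlier.

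# 1 Introduction

## 1.1 Statement of the Problem

Suppose that some trusted rules and some observed facts are given. In the framework of Angiulli, Greco and Palopoli [1], a set of observations is an *outlier* if it is to blame for the rules predicting the opposite of a second set of observations, called its *witness*.

*Example 1.* A shop obeys the rule $\mathtt{open}\leftarrow\mathtt{not}\ \mathtt{holiday}$, and both $\mathtt{open}$ and $\mathtt{holiday}$ are reported. If the first report is set aside, the shop is predicted to be closed. If the second is set aside too, that prediction disappears. Thus $\{\mathtt{holiday}\}$ is an outlier with witness $\{\mathtt{open}\}$. ◁

The rule in this example is a NOT gate, and the outlier arises because lowering the input raises the output. The proof below applies this remark to arbitrary circuits.

## 1.2 Contribution and Plan of the Paper

The central result of [1] is the following classification (Figure 3, Theorems 2–7 and Corollary 1 of the arXiv version). The five problems are defined in Section 3.1.

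**Main Theorem.** *For propositional, disjunction-free programs with facts as observations, both rules and observations being part of the input, each problem in Figure 1 is complete for the class shown.*

| | stratified | general, brave | general, cautious |
|---|---|---|---|
| `EXISTENCE` | NP | $\Sigma_2^P$ | $\Sigma_2^P$ |
| `OUTLIER-CHECKING` | NP | $\Sigma_2^P$ | $\Sigma_2^P$ |
| `WITNESS-CHECKING` | NP | $\Sigma_2^P$ | $D^P$ |
| `OW-CHECKING` | P | $D^P$ | $D^P$ |
| `COMPUTATION` | FNP | $\mathrm F\Sigma_2^P$ | $\mathrm F\Sigma_2^P$ |

**Fig. 1.** Complexity of the basic problems.

The original proof builds five different programs and analyzes the outliers and witnesses of each in both directions. It is simplified here as follows.

▷ For the twelve decision entries, stable models are analyzed once, in Lemma 1. After that, each lower bound is a calculation with a Boolean formula.

▷ The three reductions for `EXISTENCE` are replaced by one. The very same instance works under brave and cautious semantics, and the stratified instance is a specialization of it.

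Two by-products are obtained. The decision problems remain hard when every rule has the form $a\leftarrow\mathtt{not}\ b$, and `EXISTENCE` is classified for the two mixed semantics suggested at the end of [1].

Section 2 fixes the terminology. Section 3 proves the Main Theorem, as Theorems 1–3. Section 4 discusses earlier work, and Section 5 concludes.

# 2 Preliminaries

## 2.1 Logic Programs

A *program* is a finite set of propositional rules
$$a\leftarrow b_1,\dots,b_k,\mathtt{not}\ c_1,\dots,\mathtt{not}\ c_n .$$
A rule with empty body is a *fact* and is identified with its head. The *reduct* of a program $P$ by a set $M$ of atoms is formed by discarding each rule with some $c_i\in M$ and erasing the negative literals of the other rules. The set $M$ is a *stable model* of $P$ if it is the least model of this reduct [8]. This can be tested in polynomial time.

A program is *stratified* if its atoms can be ranked so that, in every rule, the head ranks at least as high as each $b_i$ and strictly higher than each $c_i$. Such a program has exactly one stable model, which is computable in polynomial time [6].

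For a set $\mathcal W$ of atoms, $P\models_b\neg\mathcal W$ means that some stable model of $P$ is disjoint from $\mathcal W$ (*brave* semantics), and $P\models_c\neg\mathcal W$ means that all of them are (*cautious* semantics). The two agree on stratified programs.

## 2.2 Computational Complexity

Truth assignments are identified with their sets of true variables. A *solution* of a Boolean circuit $g(X,Y)$ is a set $A\subseteq X$ such that $g(A,B)=1$ for all $B\subseteq Y$. The class $D^P$ consists of the intersections of a language in NP with a language in co-NP. Three textbook facts are used [11].

- **(F1)** Deciding whether $g(X,Y)$ has a solution is $\Sigma_2^P$-complete, and NP-complete when $Y=\emptyset$.
- **(F2)** Given formulas $\varphi$ and $\psi$, deciding whether $\varphi$ is satisfiable and $\psi$ is unsatisfiable is $D^P$-complete.
- **(F3)** Evaluating a circuit without variables is P-complete under logspace reductions.

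A search problem is in FNP (resp. $\mathrm F\Sigma_2^P$) if its admissible answers are the outputs of the accepting runs of a nondeterministic polynomial-time machine (resp. of such a machine with an NP oracle). A *reduction* between search problems consists of two polynomial-time maps. The first transforms instances, preserving whether an answer exists. The second recovers an answer to the original instance from that instance and any answer to the transformed one. The search version of (F1) reads as follows.

- **(F4)** Finding a solution of $g(X,Y)$ is $\mathrm F\Sigma_2^P$-hard, and FNP-hard when $Y=\emptyset$.

Indeed, let $X$ encode an accepting run together with certificates for the queries answered "yes", and let $Y$ encode candidate certificates for the queries answered "no". The circuit checks the run and its certificates, and checks that every candidate fails. Without an oracle, $Y$ is not needed.

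# 3 The Complexity of Outlier Detection

## 3.1 Formal Framework

A *rule-observation pair* $\mathcal P=\langle P^{\rm rls},P^{\rm obs}\rangle$ consists of a program and a set of facts. It is *stratified* if $P^{\rm rls}$ is. Throughout, $s\in\{b,c\}$ denotes the semantics in use.

**Definition 1 ([1]).** Let $\mathcal O,\mathcal W\subseteq P^{\rm obs}$ be disjoint, with $\mathcal W\ne\emptyset$, and let $P=P^{\rm rls}\cup P^{\rm obs}$. Then $\mathcal O$ is an *outlier* with *witness* $\mathcal W$ if

1. $P\setminus\mathcal W\models_s\neg\mathcal W$, and
2. $P\setminus(\mathcal W\cup\mathcal O)\not\models_s\neg\mathcal W$. □

Each of the following problems receives $\mathcal P$ as input.

- `EXISTENCE`: is there an outlier?
- `OUTLIER-CHECKING`: is a given $\mathcal O$ an outlier?
- `WITNESS-CHECKING`: is a given $\mathcal W$ a witness of some outlier?
- `OW-CHECKING`: is a given $\mathcal O$ an outlier with a given witness $\mathcal W$?
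- `COMPUTATION`: output an outlier, if there is one.

## 3.2 Circuits as Rule-Observation Pairs

Let $f(V,Y)$ be a circuit whose inputs are divided into *observed* inputs $V$ and *choice* inputs $Y$. By local replacements, which take logarithmic space, it may be assumed that all gates are NAND gates and that the output is a gate $w$ feeding no other gate. Thus a gate is true exactly when one of its predecessors is false. In particular, a gate without predecessors is the constant 0.

Regard inputs and gates as atoms, take a new atom $\hat y$ for each $y\in Y$, and let $P_f$ be the program
$$
\begin{array}{ll}
v\leftarrow\mathtt{not}\ u. & \text{for each wire from } u \text{ to } v,\\
y\leftarrow\mathtt{not}\ \hat y.\qquad \hat y\leftarrow\mathtt{not}\ y. & \text{for each } y\in Y.
\end{array}
$$
Put $\mathcal P(f)=\langle P_f,\ V\cup\{w\}\rangle$. This pair is stratified when $Y=\emptyset$. For $S\subseteq V$, define
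$$f_b(S)=\forall Y\,f(S,Y),\qquad f_c(S)=\exists Y\,f(S,Y).$$
A *violation* (of monotonicity) of $f_s$ is a pair $(S,T)$ with $T\subseteq S\subseteq V$, $f_s(S)=0$ and $f_s(T)=1$.

**Lemma 1.** *Let $\mathcal O,\mathcal W\subseteq V\cup\{w\}$ be disjoint, and put $S=V\setminus\mathcal W$ and $T=S\setminus\mathcal O$. Then $\mathcal O$ is an outlier with witness $\mathcal W$ in $\mathcal P(f)$ if and only if $w\in\mathcal W$ and $(S,T)$ is a violation of $f_s$.*

*Proof.* Let $U\subseteq V$. Every reduct of $P_f\cup U$ consists of facts. Hence $M$ is a stable model exactly when

- $M\cap V=U$,
- $M$ contains precisely one of $y,\hat y$ for each $y\in Y$, and
- each gate is in $M$ if and only if one of its predecessors is not.

So the stable models are the evaluations of the circuit on the inputs $(U,B)$, one for each $B\subseteq Y$. Adding the fact $w$, which occurs in no body, merely adds $w$ to each of them.

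It follows that both programs in Definition 1 have stable models, and that these contain no atom of $\mathcal W$ except possibly $w$. If $w\notin\mathcal W$, condition (2) therefore fails. If $w\in\mathcal W$, the two programs are $P_f\cup S$ and $P_f\cup T$, and a stable model is disjoint from $\mathcal W$ exactly when its output is 0. Conditions (1) and (2) then read $f_s(S)=0$ and $f_s(T)=1$. □

In particular, every violation $(S,T)$ yields the outlier $S\setminus T$, with witness $\{w\}\cup(V\setminus S)$.

## 3.3 Basic Results

**Theorem 1.** `EXISTENCE` *and* `OUTLIER-CHECKING` *are* NP*-complete for stratified pairs, and $\Sigma_2^P$-complete for general pairs under either semantics.*

*Proof.* (Membership) The existence of a stable model that avoids $\mathcal W$, or of one that meets $\mathcal W$, is an NP property. So the conditions of Definition 1 can be tested with two NP queries, and in polynomial time for stratified pairs. It suffices to guess the sets that are not given and run this test.

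(Hardness) Given $g(X,Y)$ as in (F1), let $G(X)=\forall Y\,g(X,Y)$. Take new variables $o$ and $z$, and consider the circuit
$$f\ =\ \text{if } g \text{ then } \neg o \text{ else } z, \tag{I}$$
with observed inputs $V=X\cup\{o\}$ and choice inputs $Y\cup\{z\}$. Where $G$ is true, $f$ equals $\neg o$ for all choices. Where $G$ is false, suitable choices give $f$ either value. Therefore
$$f_b=G\wedge\neg o,\qquad f_c=\neg G\vee\neg o. \tag{II}$$
If $g$ has no solution, both functions are constant, so by Lemma 1 there is no outlier in $\mathcal P(f)$. If $A$ is a solution, then $(A\cup\{o\},A)$ is a violation of both, so $\{o\}$ is an outlier. This proves $\Sigma_2^P$-hardness of both problems under both semantics.

When $Y=\emptyset$, replace $z$ by the constant 0. The pair becomes stratified and $f_b$ is unchanged, which gives NP-hardness. □

## 3.4 Checking Problems with a Given Witness

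**Theorem 2.**

1. `WITNESS-CHECKING` *is* NP*-complete for stratified pairs. For general pairs, it is $\Sigma_2^P$-complete under brave semantics and $D^P$-complete under cautious semantics.*
2. `OW-CHECKING` *is* P*-complete for stratified pairs, and $D^P$-complete for general pairs under either semantics.*

*Proof.* (Membership) Under either semantics, one condition of Definition 1 is in NP and the other is in co-NP. So `OW-CHECKING` is in $D^P$, and in P for stratified pairs. Guessing $\mathcal O$ puts `WITNESS-CHECKING` in $\Sigma_2^P$ and in NP, respectively. Under cautious semantics, $\mathcal O$ occurs only in the NP condition (2). That condition absorbs the guess, so the problem stays in $D^P$.

(Hardness) In (II), $f_b(V)=0$, so $(V,A)$ is a violation of $f_b$ for each solution $A$. Hence, in the brave and stratified cases, $\{w\}$ is a witness if and only if $g$ has a solution. This settles those two cases of `WITNESS-CHECKING`.

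For the remaining cases, take circuits $\alpha(Y)$ and $\beta(Y)$, let $V=\{o\}$, and consider
$$f\ =\ \text{if } o \text{ then } \alpha \text{ else } \beta .$$
The only possible violation is $(\{o\},\emptyset)$. So, with $\mathcal W=\{w\}$ and $\mathcal O=\{o\}$, both problems ask whether $f_s(\{o\})=0$ and $f_s(\emptyset)=1$.

- Under cautious semantics, this says that $\alpha$ is unsatisfiable and $\beta$ is satisfiable. Apply (F2) with $\alpha=\psi$ and $\beta=\varphi$.
- Under brave semantics, it says that $\alpha$ is not valid and $\beta$ is valid. Apply (F2) with $\alpha=\neg\varphi$ and $\beta=\neg\psi$.
- When $Y=\emptyset$ and $\alpha=0$, the pair is stratified and the condition is $\beta=1$. Apply (F3). □

## 3.5 The Computation Problem

If an outlier is to be returned together with a witness, circuit (I) already proves hardness. Indeed, by (II), a violation $(S,T)$ reveals the solution $T\cap X$ in the brave and stratified cases, and $S\cap X$ in the cautious case. The outlier $\{o\}$ alone, however, reveals no solution. The same is true of the outlier $\{\mathit{disabled}\}$ in the reductions from which [1] derives its Corollary 1. The next proof adds the step that forces every outlier to display a solution.

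**Theorem 3.** `COMPUTATION` *is* FNP*-complete for stratified pairs, and $\mathrm F\Sigma_2^P$-complete for general pairs under either semantics.*

*Proof.* (Membership) Guess and test $\mathcal O$ and $\mathcal W$ as in Theorem 1, and output $\mathcal O$.

(Hardness) The reduction is from (F4). Let $f$ be circuit (I), with $z=0$ in the stratified case. Add an observed input $\bar x$ for each $x\in X$, let $V$ now denote the enlarged set of observed inputs, and put
$$h=\bigwedge_{x\in X}(x\vee\bar x)\ \wedge\ \Big(f\vee\bigvee_{x\in X}(x\wedge\bar x)\Big).$$
Then $h_s$ is given by the same expression with $f_s$ in place of $f$.

Let $(S,T)$ be a violation of $h_s$. As $h_s(T)=1$, the set $T$, and hence $S$, contains at least one of $x,\bar x$ for each $x$. As $h_s(S)=0$, the set $S$ then contains exactly one. So $S$ and $T$ differ only in $o$, and $h_s$ agrees with $f_s$ on both. By (II), the violations of $h_s$ are therefore exactly the pairs
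$$(T_A\cup\{o\},\,T_A),\quad\text{where } A \text{ is a solution and } T_A=A\cup\{\bar x: x\in X\setminus A\}. \tag{III}$$

Now extend $\mathcal P(h)$ by adding, for each $x\in X$, a new observation $x'$, called the *tag* of $x$, and the rules
$$x'\leftarrow o,x.\qquad o\leftarrow x'.\qquad x\leftarrow x'.$$
This preserves stratification. For a set $U$ of observations, let $U^*$ be its closure under the new rules. No atom of these rules heads a rule of $P_h$, so their only effect on stable models is to replace the retained facts $U$ by $U^*$. The description of stable models in the proof of Lemma 1 thus applies, with observed inputs $U^*\cap V$ and with the tags in $U^*$ added.

Let $A$ be a solution. Both $T=T_A$ and $S=T_A\cup\{o\}\cup\{x':x\in A\}$ are closed. By (III), $S\setminus T$ is an outlier, witnessed by the observations outside $S$.

Conversely, let $\mathcal O$ be any outlier, with witness $\mathcal W$. Let $S$ consist of the observations outside $\mathcal W\cup\{w\}$, and let $T=S\setminus\mathcal O$. Since stable models exist, condition (1) gives $S^*=S$, and hence $T^*\subseteq S$. As in Lemma 1, no atom of $\mathcal W$ other than $w$ occurs in a stable model of either program. So $w\in\mathcal W$, and $(S\cap V,\,T^*\cap V)$ is a violation of $h_s$. By (III), $A=S\cap X$ is a solution, $o\in S$, and $o\notin T^*$.

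Since $S$ is closed and contains $o$, its tags are exactly those of the elements of $A$. Since $o\notin T^*$, no tag lies in $T$. Hence the solution is recovered from the outlier alone, as $A=\{x:x'\in\mathcal O\}$. □

This completes the proof of the Main Theorem.

## 3.6 Further Consequences

The programs $P_f$ have a very restricted shape, which gives the following at once.

**Corollary 1.** *The lower bounds of Theorems 1 and 2 hold even if every rule of $P^{\rm rls}$ has the form $a\leftarrow\mathtt{not}\ b$ and a stable model exists after every deletion of observations.*

The conclusion of [1] suggests reading the two conditions of Definition 1 under different semantics.

**Corollary 2.** *For general pairs,* `EXISTENCE` *is $\Sigma_2^P$-complete if condition (1) is cautious and condition (2) is brave. It is* NP*-complete if condition (1) is brave and condition (2) is cautious.*

*Proof.* (Membership) Guess $\mathcal O$ and $\mathcal W$. Both conditions are in co-NP in the first case, and both are in NP in the second.

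(Hardness) In the first case, the proof of Lemma 1 shows that $\mathcal P(f)$ has an outlier exactly when $f_c(S)=0$ and $f_b(T)=1$ for some $T\subseteq S\subseteq V$. For circuit (I), this holds if and only if $g$ has a solution, by (II). The second case includes the stratified problem. □

# 4 Related Work

## 4.1 Outliers in Logical Theories

Logic-based outliers were introduced for default theories by Angiulli, Ben-Eliyahu-Zohary and Palopoli [2], who later studied the boundary of tractability in fragments of default logic [3].

The closest work is [1], to which the Main Theorem is due. Several ingredients of the proof also come from there:

- An existential assignment is selected by deleting observations.
- The atoms $o$ and $w$ play the parts of its atoms *disabled* and *sat* (or *unsat*).
- The two functions in (II) are implicit in its two separate programs for Theorems 3 and 4.
- The selector in Section 3.4 is the circuit form of the program in its Theorem 6(3).
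- Paired atoms and positive cycles are used to control the shape of outliers in its Theorem 15, for stratified pairs.

What is added here is the characterization in Lemma 1, the free bit $z$ that merges the reductions, and the tagging argument that covers all three cases of `COMPUTATION`. No result of [1] is assumed.

## 4.2 Programs and Boolean Functions

Guessing through a negative cycle of length two is standard. The description of the stable models of $P_f$ is an instance of the known correspondence between programs with rules $a\leftarrow\mathtt{not}\ b$ and kernels of directed graphs [9, 10].

Thapa and Staab [12] treat the answer of a stratified program as a Boolean function of its input facts, and use a switch atom to prove that recognizing causes is NP-hard. Their subject is causality under the perfect-model semantics.

Conjoining a fresh negated variable is a folklore way of showing that monotonicity is hard to test; see [5] for background on monotone functions. The padding that turns $f$ into $h$ is modelled on Berkowitz's slice functions [4]; see also Dunne [7].

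# 5 Conclusion

The basic complexity classification of [1] has been derived from one observation: the outliers of a circuit, read as a program, correspond to the violations of monotonicity of its quantified output. The semantics determines only whether the quantifier is universal or existential.

The further topics of [1], namely minimum-size outliers, data complexity, rules as observations and the rewriting algorithms, are separate from this classification and have not been treated here.
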